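# Heavy-Tailed Outliers in Zeroth-Order Optimization Can Be Removed After Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-point zeroth-order (ZO) method averages $M$ noisy directional derivatives, each multiplied by its random direction. Under heavy-tailed noise a few terms dominate this average, so robust methods clip the terms before adding them. We ask whether the damage can be undone afterwards. It can, provided the directions are known: one takes the step best aligned with the average among those nearly orthogonal to every sampled direction. This rule has no noise-dependent threshold. Under weak-$L_p$ noise with $p\in(1,2)$, it reaches an $\epsilon$-stationary point with high probability in $O(\epsilon^{-2})$ iterations and
$$\widetilde O\big(d\,\epsilon^{-\frac{3p-2}{p-1}}\big)$$
function evaluations. The dimension factor known for scalar clipping is $d^{p/(2(p-1))}$. We prove that the rule has optimal batch size, including a fractional power of a logarithm that aggregation makes unavoidable. If the directions are forgotten, the factor $d^{p/(2(p-1))}$ is necessary and sufficient at this iteration count.

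## 1 Introduction

The problem is to find a stationary point of
$$f(x)=\mathbb E_\xi[F(x;\xi)],\qquad x\in\mathbb R^d,$$
from values of $F$. A batch consists of $M$ independent samples $\xi_\ell$ and $M$ independent directions $u_\ell\sim\mathrm{Unif}(\mathbb S^{d-1})$. It produces
$$Y_\ell=\frac{F(x+\mu u_\ell;\xi_\ell)-F(x-\mu u_\ell;\xi_\ell)}{2\mu},\qquad g_{\rm raw}=\frac dM\sum_{\ell=1}^MY_\ell u_\ell .$$

El Bakkali et al. [1] clip each $Y_\ell$ before summing. Their method, RSC-ZO, uses $\widetilde O(d^{p/(2(p-1))}\epsilon^{-(3p-2)/(p-1)})$ evaluations under weak-$L_p$ noise. In their experiments, clipping the norm of $g_{\rm raw}$ does markedly worse, because rescaling a vector cannot correct its direction.

That explanation concerns one map. We ask whether *any* map applied after aggregation can correct the direction. The question matters when only the sum is available, as in secure aggregation [2]. The directions may then still be known, since they can be regenerated from random seeds [3]. We call a rule **seeded** if it sees $(g_{\rm raw},u_1,\dots,u_M)$, and **blind** if it sees only $g_{\rm raw}$.

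**Why the answer is not immediate.** For $M\le d$, a seeded rule can solve for the scalars. A reliable descent direction, however, requires $M\gg d$, and the sum then retains only $d$ linear measurements of $M$ numbers. In regression terms, we know the normal equations but none of the residuals. Repair is possible because a weak-$L_p$ sample is a compressible vector, and the directions form a compressed-sensing matrix.

**Contributions.** Let $\sigma\ge\epsilon$ be the noise scale, and put
$$r=\frac\sigma\epsilon,\qquad H=r^{\frac p{p-1}},\qquad \gamma=\frac{2-p}{2(p-1)} .$$

- **Repair after aggregation.** One seeded rule competes with every way of editing up to about $d/\log(eM/d)$ scalars, even edits chosen in hindsight (Theorem 2.1). This gives the complexity stated in the abstract (Theorem 2.3).
- **The exact price of aggregation.** Theorem 3.1 gives the following batch sizes for finding a descent direction when the gradient has norm $\epsilon$.

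| The rule sees | Batch size |
|---|---|
| scalars and directions | $O(dH)$ |
| sum and directions | $\Theta(dH\min\{d,\log r\}^\gamma)$ |
| sum only | $\Theta(dH\,d^\gamma)$ |

- **A lower bound along the trajectory.** In high dimension, blind methods with $O(\epsilon^{-2})$ iterations cannot improve the bound of [1], however they combine past batches (Theorem 3.2).

**Comparison with related work.**

*Heavy-tailed optimization.* Liu and Luo [4] obtain the dimension factor of [1] for nonsmooth objectives. Gollapudi et al. [5] compare per-sample and batch clipping in ZO fine-tuning. In the first-order setting, Nekrasova et al. [6] analyze clipping under weak-$L_p$ noise. Hübler et al. [7] show that normalization can replace clipping, and our convergence proof follows their martingale approach. We know of no earlier result on how much robustness can be recovered from the ZO sum.

*Sparse recovery.* Our step solves the dual of the square-root Lasso [8]. Its analysis draws on restricted isometries [9], neighborly polytopes [10], and the control of the largest noise coordinates in [11]. The factor $\log(M/d)$ is familiar from Gelfand widths [12]. Those worst-case bounds do not give our lower bound, where the noise is i.i.d. and only the mean is sought.

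*Lower bounds.* We use a second-moment identity from sparse regression [13]. The trajectory bound uses hidden random rotations [14] and a simplified form of the two-block construction of Xia and Yuan [15], who treat finite variance.

### 1.1 Assumptions

We use the assumptions of [1] throughout, with $p<2$.

**Assumption 1.1.** $f(x_0)-\inf f\le\Delta_0$.

**Assumption 1.2.** Almost every $F(\cdot;\xi)$ is $L$-smooth, and $\nabla f=\mathbb E\nabla F$.

**Assumption 1.3.** For some $p\in(1,2)$, all $x$ and all $t>0$,
$$\mathbb P(\|\nabla F(x;\xi)-\nabla f(x)\|>t)\le(\sigma/t)^p .$$

### 1.2 Algorithm

Let $M\ge d$, and let $c_0$ be a small absolute constant fixed in Appendix A. Let $k$ be the largest integer in $[1,d]$ with $k\log(eM/k)\le c_0d$, or $k=0$ if there is none. Define
$$\rho=\frac1{40\sqrt k},\qquad \mathcal K=\{v:\|v\|\le1,\ |\langle u_\ell,v\rangle|\le\rho\text{ for all }\ell\}.$$
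For $k=0$, the set $\mathcal K$ is the unit ball.

**Algorithm 1 (Slab-ZO).** For $t=0,\dots,T-1$:

1. Draw a fresh batch at $x_t$. Receive $g_{\rm raw}$ and form $\mathcal K$ from the directions.
2. Choose $v_t\in\arg\max_{v\in\mathcal K}\langle g_{\rm raw},v\rangle$.
3. Set $x_{t+1}=x_t-\alpha v_t$.

### 1.3 Notation

Unmarked norms are Euclidean, and $U=[u_1,\dots,u_M]$. The constants $c,C$ and those in $\lesssim$ and $\asymp$ depend at most on $p$. For $1\le j\le d$, define
$$\mathcal E(M,j)=\sigma\sqrt{\frac dj}\Big(\frac jM\Big)^{\frac{p-1}p},\quad\text{so that}\quad\Big(\frac{\mathcal E(M,j)}\epsilon\Big)^{\frac p{p-1}}=\frac{dH}M\Big(\frac dj\Big)^\gamma.\tag{1}$$
This is the scale of the error left after removing about $j$ outliers.

## 2 High-Probability Analysis of Slab-ZO

**Goal.** We compare the step with what could have been achieved before aggregation. Editing $k$ scalars replaces $g_{\rm raw}$ by $g_{\rm raw}-Us$ for a $k$-sparse vector $s$. The first result needs no assumption on the noise.

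**Theorem 2.1 (Competing with all sparse edits).** Fix $a\in\mathbb R^d$. With probability at least $63/64$ over $U$, the following holds for every $g\in\mathbb R^d$ and every maximizer $v$ of $\langle g,\cdot\rangle$ over $\mathcal K$:
$$\langle a,v\rangle\ge\tfrac34\|a\|-2\min_{s\ k\text{-sparse}}\|g-Us-a\| .$$

Geometrically, a large outlier pushes the maximizer onto one face of $\mathcal K$ and has no further effect. Any $k$ such faces, with distinct indices, still meet near the direction of $a$.

**Proposition 2.2 (Expected alignment).** If $M\ge1024d$, the step $v$ computed at any point $x$ satisfies
$$\mathbb E\langle\nabla f(x),v\rangle\ge\tfrac58\|\nabla f(x)\|-C\,\mathcal E(M,k+1)-dL\mu .$$
The blind step $g_{\rm raw}/\|g_{\rm raw}\|$ satisfies the same bound with $k=0$.

**Theorem 2.3 (High-probability convergence).** Let $\delta\in(0,1)$, and choose
$$\alpha=\frac\epsilon{8L},\qquad\mu\le\frac\epsilon{16Ld},\qquad M\ge C\,dH\min\{d,\log(er)\}^\gamma,$$
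$$T=\Big\lceil\frac{64L\Delta_0}{\epsilon^2}+1024\log^2\frac1\delta\Big\rceil .$$
Then, with probability at least $1-\delta$, Slab-ZO satisfies
$$\frac1T\sum_{t<T}\|\nabla f(x_t)\|\le\epsilon .$$
The blind normalized step has the same guarantee when $M\ge Cd^{1+\gamma}H$.

**Remark 2.4 (Query complexity).** With the smallest permitted $M$, Slab-ZO uses
$$2MT=O\Big(\Big(\frac{L\Delta_0}{\epsilon^2}+\log^2\frac e\delta\Big)\,d\Big(\frac\sigma\epsilon\Big)^{\frac p{p-1}}\log^\gamma\frac{e\sigma}\epsilon\Big)$$
evaluations. Since $1+\gamma=p/(2(p-1))$, this improves the bound of [1] by $d^\gamma$, up to logarithms. The slab width depends only on $M$ and $d$, so the same rule satisfies Proposition 2.2 for every $p$ and $\sigma$.

## 3 Lower Bounds: Before versus After Aggregation

A rule maps its information from one batch to a vector $v$ in the unit ball. It may be randomized, may know all parameters, and may choose $\mu$. Call it *successful* if
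$$\mathbb E\langle\nabla f(x),v\rangle\ge\tfrac12\|\nabla f(x)\|$$
whenever Assumptions 1.2 and 1.3 hold and $\epsilon\le\|\nabla f(x)\|\le\sigma$.

**Theorem 3.1 (Optimal batch sizes).** Let $d\ge1$ and $r\ge C$. The smallest batch sizes that admit a successful seeded or blind rule satisfy
$$M_{\rm seeded}\asymp dH\min\{d,\log r\}^\gamma,\qquad M_{\rm blind}\asymp d^{1+\gamma}H .$$
In comparison, scalar clipping followed by normalization succeeds when $M\ge CdH$.

A blind *method* chooses $T$ points and smoothing radii adaptively, and receives $g_{\rm raw}$ from a fresh batch at each. This includes norm clipping, coordinate-wise clipping, momentum and Adam applied to $g_{\rm raw}$.

**Theorem 3.2 (Blind methods).** Suppose that $r\ge C$, $L\Delta_0\ge C\epsilon^2$, and
$$M\ge d\ge C\,\frac{L\Delta_0}{\epsilon^2}\log(Mr).$$
If a blind method visits or outputs an $\epsilon$-stationary point with probability at least $1/2$ on every instance, then
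$$T\ge c\,\frac{L\Delta_0}{\epsilon^2}\Big(1+\frac{d\,r^2}{M^{2(p-1)/p}}\Big).$$

**Remark 3.3.** In this range, $T=O(L\Delta_0/\epsilon^2)$ forces $M\gtrsim d^{p/(2(p-1))}H$. By Theorem 2.3, plain normalization attains this. The rate proved for RSC-ZO is therefore the optimal rate of blind methods at the optimal iteration count.

## 4 Discussion and Conclusion

Aggregation costs a polynomial factor in dimension when the directions are discarded. When they are kept, it costs only a power of a logarithm, and a single convex program attains this cost.

**Limitations.** The results concern large batches, and the constants are not optimized. Each step solves a convex program with $2M$ linear constraints. Theorem 2.3 bounds the average gradient norm, whereas [1] bounds the average squared norm. The seeded lower bound concerns one batch. Theorem 3.2 allows blind methods to save evaluations by taking more iterations with smaller batches.

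## Appendix A. Proofs for the Analysis of Slab-ZO

We use the restricted isometry property [16, Theorem 5.65]. There is an absolute $c_1>0$ such that, if $1\le n\le M$ and $n\log(eM/n)\le c_1d$, then with probability at least $1-2e^{-c_1d}$,
$$\tfrac12\|h\|\le\|Uh\|\le\tfrac32\|h\|\quad\text{for all $n$-sparse }h.\tag{2}$$

**Lemma A.1 (Faces near a fixed direction).** Let $k\ge1$ and fix a unit vector $a$. If $c_0$ is small enough, the following holds with probability at least $63/64$. For every set $S$ of at most $k$ indices and all signs $(\varepsilon_\ell)_{\ell\in S}$, some $w\in\mathcal K$ satisfies $\langle a,w\rangle\ge3/4$ and $\langle u_\ell,w\rangle=\rho\varepsilon_\ell$ on $S$.

*Proof.* Apply (2) with $n=400k$, which is allowed for small $c_0$. Split any $h\in\mathbb R^M$ into blocks $h_0,h_1,\dots$ of $n$ coordinates in decreasing order of magnitude. Then $\sum_{j\ge1}\|h_j\|\le\|h\|_1/\sqrt n$, and $\|h_0\|\le2\|Uh_0\|\le2\|Uh\|+3\|h\|_1/\sqrt n$. Hence
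$$\|h\|\le2\|Uh\|+\frac{\|h\|_1}{5\sqrt k}.\tag{3}$$

The even moments of $\sqrt d\langle u,a\rangle$ are at most the Gaussian ones, so $\mathbb Ee^{d\langle u,a\rangle^2/4}\le\sqrt2$. Thus
$$\sum_{\ell\in I}\langle u_\ell,a\rangle^2\le\frac{k\rho^2}4=\frac1{6400}\quad\text{for all }|I|=k,$$
except with probability $(eM/k)^k2^{k/2}e^{-d/25600}\le e^{2c_0d-d/25600}$. On this event, the $k$ largest coordinates of $U^\top a$ have norm at most $\rho\sqrt k/2$, and all others are at most $\rho/2$ in magnitude. Therefore
$$|\langle h,U^\top a\rangle|\le\tfrac\rho2\|h\|_1+\tfrac\rho2\sqrt k\|h\|.\tag{4}$$
Since $k\ge1$ forces $d\ge1/c_0$, the two failure probabilities total at most $1/64$ for small $c_0$.

Let $\mathcal B$ be the closed ball with centre $\frac78a$ and radius $\frac18$. Let
$$\mathcal C=\{z:\|z\|_\infty\le\rho,\ z_\ell=\rho\varepsilon_\ell\text{ on }S\}.$$
It suffices to show that $U^\top\mathcal B$ meets $\mathcal C$. Otherwise, strict separation gives $h$ with
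$$\tfrac78\langle h,U^\top a\rangle-\tfrac18\|Uh\|>\max_{z\in\mathcal C}\langle h,z\rangle\ge\rho\|h\|_1-2\rho\sqrt k\|h\| .$$
By (4) and then (3),
$$\tfrac18\|Uh\|+\tfrac\rho2\|h\|_1<\tfrac52\rho\sqrt k\|h\|\le\tfrac18\|Uh\|+\tfrac\rho2\|h\|_1,$$
a contradiction. ∎

**Proof of Theorem 2.1.** We may assume $a\ne0$. Given a $k$-sparse $s$, take $w$ from Lemma A.1 for $a/\|a\|$ and the support and signs of $s$. If $k=0$, take $w=a/\|a\|$. Then $w$ maximizes $\langle Us,\cdot\rangle$ over $\mathcal K$, while $v$ maximizes $\langle g,\cdot\rangle$. Hence $\langle g-Us,v-w\rangle\ge0$, and
$$\langle a,v\rangle\ge\langle a,w\rangle-\|g-Us-a\|\,\|v-w\|\ge\tfrac34\|a\|-2\|g-Us-a\|.\qquad∎$$

**Proof of Proposition 2.2.** Put $a=\nabla f(x)$, $\zeta_\ell=\nabla F(x;\xi_\ell)-a$, and $\Lambda=\sigma(64M/(k+1))^{1/p}$. Define
$$s_\ell=\tfrac dM\langle\zeta_\ell,u_\ell\rangle\mathbf 1\{\|\zeta_\ell\|>\Lambda\}.$$
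The expected support size is at most $(k+1)/64$, so $s$ is $k$-sparse with probability at least $63/64$. Integrating the tail bound gives
$$\mathbb E[\|\zeta\|;\|\zeta\|>\Lambda]\le\tfrac p{p-1}\sigma^p\Lambda^{1-p},\qquad\mathbb E\min\{\|\zeta\|,\Lambda\}^2\le\tfrac2{2-p}\sigma^p\Lambda^{2-p}.\tag{5}$$

Smoothness gives $|Y_\ell-\langle a+\zeta_\ell,u_\ell\rangle|\le L\mu/2$. For fixed $z$, the vector $d\langle z,u\rangle u$ has mean $z$ and second moment $d\|z\|^2$. Since $\mathbb E\zeta=0$, it follows that
$$\mathbb E\|g_{\rm raw}-Us-a\|\le\sqrt{\tfrac dM}\|a\|+\tfrac{dL\mu}2+C\sigma^p\Lambda^{1-p}+C\sqrt{\tfrac dM\sigma^p\Lambda^{2-p}} .$$
As $k+1\le d$, the last two terms are at most $C\mathcal E(M,k+1)$.

Theorem 2.1 applies to this $s$ with probability at least $31/32$. On the remaining event, $\langle a,v\rangle\ge-\|a\|$. The coefficient of $\|a\|$ is therefore at least $\frac34\cdot\frac{31}{32}-\frac1{32}-\frac1{16}>\frac58$. Setting $k=0$ gives the blind case. ∎

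**Proof of Theorem 2.3.** Put $\kappa=d/(k+1)$. Maximality of $k$ gives $c_0\kappa<\log(eM/d)+\log\kappa$, so $\kappa\le\min\{d,C\log(eM/d)\}$. Write $M=A\,dH\min\{d,\log(er)\}^\gamma$. By (1),
$$(\mathcal E(M,k+1)/\epsilon)^{p/(p-1)}\le C(1+\log A)^\gamma/A,$$
which is small for large $A$. In the blind case, use (1) with $j=1$.

Let $G_t=\|\nabla f(x_t)\|$ and $X_t=\langle\nabla f(x_t),v_t\rangle\in[-G_t,G_t]$. Write $\mathbb E_t$ for expectation given the earlier batches. Proposition 2.2 and smoothness give, for all $t$ and $n$,
$$\mathbb E_tX_t\ge\tfrac58G_t-\tfrac\epsilon8,\qquad\sum_{t<n}X_t\le\frac{8L\Delta_0}\epsilon+\frac{n\epsilon}{16}.\tag{6}$$
Let $\lambda=1/(4\sqrt T\epsilon)$. By Hoeffding's lemma and Ville's inequality, with probability at least $1-\delta$,
$$\sum_{t<n}(\mathbb E_tX_t-X_t)\le\frac\lambda2\sum_{t<n}G_t^2+\frac{\log(1/\delta)}\lambda\quad\text{for all }n\le T.\tag{7}$$

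On this event, suppose that $n\le T$ is the first index with $S:=\sum_{t<n}G_t>T\epsilon$. Since $|G_{t+1}-G_t|\le\epsilon/8$ and $G_0^2\le2L\Delta_0$, every $t<n$ satisfies
$$G_t^2\le2L\Delta_0+\frac\epsilon4\sum_{i<t}G_i+\frac{T\epsilon^2}{64}\le T\epsilon^2 .$$
The first term on the right of (7) is thus at most $S/8$. Combining (6) and (7),
$$\frac S2\le\frac{3T\epsilon}{16}+\frac{8L\Delta_0}\epsilon+4\sqrt T\epsilon\log\frac1\delta\le\frac{7T\epsilon}{16},$$
a contradiction. ∎

## Appendix B. Proof of the Optimal Batch Sizes

**Roadmap.** We write the aggregated noise as a sparse combination of Gaussian vectors. If it has enough terms at each scale, it remains nearly Gaussian even when those vectors are known. This limits the information the sum carries about the gradient.

### B.1 The noise

For $q\in(0,1]$, put $s_0=\sigma/(4\sqrt d)$, $s_1=s_0/\sqrt d$, and $b=s_0q^{-1/p}$. Let $R$ vanish with probability $1-q$ and satisfy $\mathbb P(R>t)=(s_0/t)^p$ for $t\ge b$. The letters $W,W',Z$ denote independent standard Gaussian vectors. Conditioning on $W$ gives
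$$\mathbb P(\|RW\|>t)\le(\sigma/(4t))^p.\tag{8}$$
By a union bound, the sum of two vectors with this tail bound obeys Assumption 1.3.

Let $\omega$ be one coordinate of an independent uniform unit vector. The variable $\langle W,u\rangle$ is standard Gaussian and independent of $u$, and it has the law of $\omega\|Z\|$. Therefore
$$(u,\langle RW,u\rangle u)\overset{\rm law}=(Z/\|Z\|,\beta Z),\qquad\beta=R\omega,\tag{9}$$
with $\beta$ independent of $Z$. The standard bounds $\mathbb E\omega^2=1/d$ and $\mathbb P(|\omega|\le t)\le\sqrt d\,t$ give
$$\tfrac18(s_1/t)^p\le\mathbb P(|\beta|>t)\le(s_1/t)^p\quad\text{for }t\ge b/\sqrt d.\tag{10}$$

**Lemma B.1 (Hiding a sparse sum).** Fix reals $a_1,\dots,a_m$ and $b>0$, and put $V_i=b^2+\sum_{j\ge i}a_j^2$. Let $\mathbf Z=(Z_1,\dots,Z_n)$ be independent standard Gaussian vectors in $\mathbb R^d$. Let $\pi:[m]\to[n]$ be an independent uniform injection, and set $N=\sum_ia_iZ_{\pi(i)}+bW$. Then
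$$I(\mathbf Z;N)\le\frac{m^2}n\max_i\Big(\frac{V_i}{V_{i+1}}\Big)^d .$$

*Proof.* Put $V=V_1$. The marginal density $\varphi$ of $N$ is that of $\mathcal N(0,VI)$. Let $\pi'$ be an independent copy of $\pi$, and let $o=\sum_{\pi(i)=\pi'(j)}a_ia_j$. Jensen's inequality gives
$$I(\mathbf Z;N)\le\log\mathbb E\int\frac{p(y\mid\mathbf Z)^2}{\varphi(y)}\,dy=\log\mathbb E(1-o/V)^{-d}.$$
The equality is the identity used in [13]. To check it, fix $\pi,\pi'$ and average over $\mathbf Z$. Each coordinate contributes
$$\int\frac{e^{-y^2/(V+o)}}{2\pi\sqrt{V^2-o^2}}\,\sqrt{2\pi V}\,e^{y^2/(2V)}\,dy=\frac V{V-o},$$
where $\pi$ inside the integral is the usual constant.

Let $O=\{i:\pi(i)\in\operatorname{im}\pi'\}$, and define $O'$ symmetrically. Then $o\le\frac12(\sum_Oa_i^2+\sum_{O'}a_i^2)$. By monotonicity, convexity and symmetry, we may replace $o$ by $\sum_Oa_i^2$ in the upper bound.

Downward induction on $j$ shows that
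$$V_j-\sum_{i\in O,\,i\ge j}a_i^2\ \ge\ V_j\prod_{i\in O,\,i\ge j}\frac{V_{i+1}}{V_i}.$$
Indeed, if $j\in O$, neither side changes in passing from $j+1$ to $j$. Otherwise the left side gains $a_j^2$ and the right side gains at most that.

Put $t_i=(V_i/V_{i+1})^d\ge1$. Every set $S$ satisfies $\mathbb P(S\subseteq O)\le(m/n)^{|S|}$. Expanding the product gives
$$\mathbb E(1-o/V)^{-d}\le\mathbb E\prod_i\big(1+(t_i-1)\mathbf 1\{i\in O\}\big)\le\prod_i\Big(1+\frac mn(t_i-1)\Big).$$
Taking logarithms proves the claim. ∎

### B.2 Lower bounds in Theorem 3.1

Take $F(x;\xi)=\frac L2\|x\|^2+\langle\theta+\zeta,x\rangle$ at $x=0$, with $\theta$ uniform on the sphere of radius $\epsilon$. Then $Y=\langle\theta+\zeta,u\rangle$ for every $\mu$.

For fixed $\|v\|\le1$, the variable $\langle\theta,v\rangle$ is centered and sub-Gaussian with variance proxy $\epsilon^2/d$. Hence [17, Lemma 1], if the data have mutual information $I$ with $\theta$, every rule satisfies
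$$\mathbb E\langle\theta,v\rangle\le\epsilon\sqrt{2I/d}.\tag{11}$$
Below we reveal extra data independent of $\theta$ and apply (11) conditionally on them. Exceptional events and changes of law will have total probability at most $0.04$. Success then requires $I\ge0.08d$ for some non-exceptional value of the revealed data.

*Small batches.* Take $\zeta=RW$ with $q=1$, and reveal every $R_\ell,u_\ell$. Even observing all $Y_\ell$ gives only $I\le M\epsilon^2/(2ds_0^2)=8M/r^2$. For any constant $C_0\ge1$, this excludes $M\le C_0d$ once $r$ is large. From now on $M\ge C_0d$, and so
$$\mathbb E\|UU^\top\theta\|^2\le2M^2\epsilon^2/d^2.\tag{12}$$

*Blind rules.* Keep the same noise, and let $*$ index the largest $R_\ell$. Deleting the mean $\langle\theta,u_*\rangle$ from $Y_*$ changes the law by at most $\mathbb E|\langle\theta,u_*\rangle|/s_0\le4/r$ in total variation. With probability at least $0.98$, we have $|\beta_*|\ge cs_1M^{1/p}$.

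Use (9), and reveal everything except $\theta$ and $Z_*$. The remaining observation is $\sum_{\ell\ne*}u_\ell u_\ell^\top\theta+\beta_*Z_*$. By the calculation in (12), $I\le CM^{2-2/p}/r^2$. Success therefore forces $M\gtrsim d^{1+\gamma}H$.

*Seeded rules.* Take $q=C_1d/M$, with $C_1$ large and $C_0$ much larger. Let
$$\zeta=RW+bBW',\qquad B\sim\mathrm{Bernoulli}(q),$$
with all variables independent. Both summands obey (8).

Given $U$ and the $B_\ell$, the second summand contributes Gaussian noise of covariance $b^2\sum_\ell B_\ell u_\ell u_\ell^\top$ to $UY$. For $n\ge Cd$ uniform directions, $\sum_{i\le n}u_iu_i^\top\succeq\frac n{4d}I$ with probability at least $1-2e^{-cn}$ [16, Theorem 5.39]. The covariance thus dominates $b^2I$ with probability at least $0.99$. On that event a rule could simulate the excess noise itself. We may therefore replace $UY$ by
$$UU^\top\theta+\sum_\ell\beta_\ell Z_\ell+bW .$$

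Order the coefficients by decreasing magnitude. By Chernoff bounds, with probability at least $0.99$, the $i$-th smallest of $M$ uniform variables lies in $[ci/M,Ci/M]$ for all $i$. Apply the quantile transform and (10). For large $C_1$, with probability at least $0.98$, at most $2C_1d$ coefficients are nonzero and
$$\beta_{(i)}^2\asymp s_1^2(M/i)^{2/p}\quad(1\le i\le d),\qquad b^2\asymp d\,\beta_{(d)}^2.\tag{13}$$

Fix $1\le j\le d$. Reveal all $Z_\ell$, the ordered coefficient values, and the positions of the $j$ largest coefficients. Subtract those $j$ terms. What remains is $X=UU^\top\theta+N$. Here $N$ is as in Lemma B.1, with the remaining nonzero coefficients in decreasing order of magnitude, $m\le2C_1d$, and $n=M-j\ge M/2$.

By (13), a coefficient of rank $i\le d/2$ is followed by $i$ coefficients of comparable size. A coefficient of higher rank has square at most $Cb^2/d$. Consequently, for a constant $C_2$ independent of $C_0$,
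$$\max_i\frac{V_i}{V_{i+1}}\le1+\frac{C_2}j,\qquad V_1\gtrsim j\,s_1^2(M/j)^{2/p}.$$
Choose $j=\lceil2C_2d/\log(M/d)\rceil$, which is at most $d$ for large $C_0$. Lemma B.1 gives
$$I(\mathbf Z;N)\le8C_1^2\,d\sqrt{d/M}\le0.01d .$$

Write $\mathsf h$ for differential entropy. The vector $N$ is marginally Gaussian, and Gaussians maximize entropy at a given second moment. Using (12),
$$I(\theta;X\mid\mathbf Z)\le\mathsf h(X)-\mathsf h(N)+I(\mathbf Z;N)\le\frac{M^2\epsilon^2}{d^2V_1}+0.01d\le\frac{Cd\,\epsilon^2}{\mathcal E(M,j)^2}+0.01d .$$
Success forces $\mathcal E(M,j)\lesssim\epsilon$. By (1), $M\gtrsim dH(d/j)^\gamma$. In particular $\log(M/d)\gtrsim\log r$, so $d/j\gtrsim\min\{d,\log r\}$. This is the claimed bound. ∎

### B.3 Upper bounds in Theorem 3.1

The seeded and blind upper bounds follow from the first inequality in (6).

For the comparison, clip each scalar at $\Lambda/\sqrt d$, where $\Lambda=\sigma(M/d)^{1/p}$. Since $\|\nabla f(x)\|\le\sigma$, the vector $g=\nabla F(x;\xi)$ is weak-$L_p$ with scale $2\sigma$. Replacing $Y$ by $\langle g,u\rangle$ moves the clipped estimator $\hat g$ by at most $dL\mu/2$.

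After this replacement, rotation invariance makes the clipping bias given $g$ parallel to $g$. With $\varpi=\sqrt d|\omega|$ independent of $g$, (5) bounds the bias and variance by
$$\mathbb E[\varpi^2\|g\|;\varpi\|g\|>\Lambda]\lesssim\sigma^p\Lambda^{1-p},\qquad\tfrac dM\mathbb E\min\{\varpi\|g\|,\Lambda\}^2\lesssim\tfrac dM\sigma^p\Lambda^{2-p}.$$
Thus $\mathbb E\|\hat g-\nabla f(x)\|\lesssim\mathcal E(M,d)+dL\mu$. Conclude by (1) and the inequality $\langle a,\hat g/\|\hat g\|\rangle\ge\|a\|-2\|\hat g-a\|$. ∎

## Appendix C. Proof of the Lower Bound for Blind Methods

**Roadmap.** We build an objective that requires learning $J\asymp L\Delta_0/\epsilon^2$ vectors in sequence. By (9), a blind method sees the current vector through Gaussian noise. We then bound the progress of its posterior mean.

### C.1 The objective

Let $m=\lfloor d/2\rfloor$ and write $w=(x,y)\in\mathbb R^{d-m}\times\mathbb R^m$. Let $\eta$ be a small absolute constant, and put $\nu=\eta/10$. We use the following maps, whose derivatives are Lipschitz with absolute constants.

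- $\phi$ satisfies $\phi(0)=0$, and $\nabla\phi$ is the projection onto the ball of radius $2$.
- $P$ is a radial $1$-Lipschitz map that fixes this ball pointwise and has $\|P\|\le3$.
- $\Gamma:\mathbb R\to[0,1]$ vanishes on $(-\infty,1/4]$ and equals $1$ on $[1/2,\infty)$.
- $B(z)=\int_{-\infty}^z\max\{0,\min\{2(t-\nu),1,3-t\}\}\,dt$.
- $\chi_j(z)=1-\Gamma(32\operatorname{dist}(z,Q_j)^2)$, where $Q_j=\{z\in\mathbb R^J:z_i\ge3/4\text{ for }i<j,\ z_j\le1/4\}$.

The sets $Q_j$ are at least $1/2$ apart, and $\chi_j$ vanishes beyond distance $1/8$ from $Q_j$. The $\chi_j$ therefore have disjoint supports.

For orthonormal $o_1,\dots,o_J\in\mathbb R^{d-m}$ and vectors $\theta_1,\dots,\theta_J\in\mathbb R^m$, put $z_j=\sqrt J\langle o_j,P(x/\sqrt J)\rangle$ and $t_j=\langle\theta_j,P(y)\rangle$. Define
$$f_0(w)=J\phi(x/\sqrt J)-\sum_jB(z_j)+\eta\phi(y)-\eta\sum_j\chi_j(z)\big[t_j+\Gamma(t_j)\sin z_j\big].$$

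**Lemma C.1.** Suppose that all $\|\theta_j\|\in[0.9,1.1]$. Then $f_0$ is $C$-smooth, $\|\nabla f_0\|\le C\sqrt J$, and $f_0(0)-\inf f_0\le4J$. Moreover, $\|\nabla f_0(w)\|\le\nu$ implies $z_J\ge3/4$.

*Proof.* The map $x\mapsto z$ is $1$-Lipschitz, and its Jacobian is $C/\sqrt J$-Lipschitz. Also $0\le B\le3$ and $0\le B'\le1$. Together with the disjoint supports, these facts give the first three claims.

Suppose that $\|\nabla f_0(w)\|\le\nu$. If $\|x\|>2\sqrt J$, then $\|\nabla_xf_0\|\ge2\sqrt J-\sqrt J-C\eta>\nu$. Hence $\|x\|\le2\sqrt J$ and $z_j=\langle o_j,x\rangle$. It follows that $|z_j-B'(z_j)|\le C\eta$, so each $z_j$ is within $C\eta$ of $0$ or $1$.

Suppose that $j$ is the first index with $z_j$ near $0$. Then $\chi_j=1$ near $z$, and
$$\nabla_yf_0=\eta\big[\nabla\phi(y)-\kappa\,DP(y)^\top\theta_j\big],\qquad\kappa=1+\Gamma'(t_j)\sin z_j\in[0.9,1.1].$$
Thus $\|\nabla\phi(y)\|<2$, so $\|y\|<2$ and $\|y-\kappa\theta_j\|\le0.1$. This gives $t_j>1/2$. Since $z-B'(z)\le\nu$ for $z\le1$,
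$$\langle\nabla_xf_0,o_j\rangle=z_j-B'(z_j)-\eta\cos z_j\le\nu-\eta/2<-\nu,$$
a contradiction. ∎

Set $f(w)=(\epsilon\lambda/\nu)f_0(w/\lambda)$, with $\lambda=C\epsilon/L$ and $J=\lfloor cL\Delta_0/\epsilon^2\rfloor$. For suitable constants, $f$ is $L/2$-smooth and has gap at most $\Delta_0$ at the origin. Take $R$ from Appendix B.1 with $q=1/(2J)$, and define
$$F(w;\xi)=\mathbf 1\{R=0\}\frac{f(w)}{1-q}+\langle RW,w\rangle .$$
The samples are unbiased and $L$-smooth. The gradient noise from the first term has $p$-th moment at most $Cq(\sqrt J\epsilon)^p\le(\sigma/4)^p$, because $r\ge C$. By (8), Assumption 1.3 holds.

### C.2 Proof of Theorem 3.2

We may assume $T\le M^2r^2$, since otherwise the bound holds. Draw a uniform orthonormal frame $(o_j)$ and independent $\theta_j\sim\mathcal N(0,I/m)$. The hypothesis of Lemma C.1 fails with probability at most $2Je^{-cd}$. Fix the method's internal randomness, and measure points in units of $\lambda$.

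*A simulated run.* Maintain a stage $j$, initially $1$, with $o_i,\theta_i$ revealed for $i<j$. Answer each batch using $f_0$ with $z_j,\dots,z_J$ replaced by zero. The resulting function is a known function minus $\eta\langle\theta_j,\Psi(w)\rangle$, where $\Psi=\chi_jP(y)$ is known and $C$-Lipschitz.

Reveal the coefficients $\beta_\ell$, and the directions of the samples with $R_\ell=0$. By (9), the raw vector is then a known vector plus
$$A\theta_j+\varsigma W,\qquad\varsigma=\frac dM\Big(\sum_\ell\beta_\ell^2\Big)^{1/2},$$
where
$$A=-\frac{10\epsilon}{1-q}\cdot\frac dM\sum_{R_\ell=0}u_\ell\Big(\frac{\Psi(w+\mu u_\ell)-\Psi(w-\mu u_\ell)}{2\mu}\Big)^{\!\top}.$$
Abort before answering if $\max_\ell|\beta_\ell|\le b/\sqrt d$.

The posterior of $\theta_j$ is Gaussian, with mean $\bar\theta_j$ and covariance $\Sigma\preceq I/m$. If $\|\bar\theta_j\|\ge1/24$ after a batch, freeze $\bar\theta_j$, reveal $o_j,\theta_j$, and pass to stage $j+1$. This decision depends only on revealed data. Stop when stage $J$ is complete.

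*Comparison with the true run.* The true and simulated functions agree wherever
$$z_i\le\nu\ \text{ for all }i\ge j,\qquad t_j\le1/4.\tag{14}$$
Given the revealed data, each $o_i$ with $i\ge j$ is uniform on the unit sphere of a subspace of dimension at least $d/4$. Also $t_j\le1/8+\langle\theta_j-\bar\theta_j,P(y)\rangle$, and the last term is centered Gaussian with variance at most $9/m$. So (14) fails at any one evaluated, visited or output point with probability at most $2Je^{-cd/J}$.

By (10), a batch aborts with probability at most $e^{-qM/8}\le e^{-d/(16J)}$. The dimension condition makes the total probability of all these exceptions less than $0.1$. Outside them, Lemma C.1 shows that success requires completing all $J$ stages. The simulation therefore completes them with probability at least $0.4$, averaged over the method's randomness. In particular, $T\ge J$.

*Progress per batch.* By the divergence theorem,
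$$d\,\mathbb E\Big[u\Big(\frac{\Psi(w+\mu u)-\Psi(w-\mu u)}{2\mu}\Big)^{\!\top}\Big]$$
is the transposed Jacobian of a ball average of $\Psi$. Its operator norm is at most $C$. Given the past and the coefficients, we therefore have
$$\mathbb E\|A\|_F^2\le C\epsilon^2(d+d^2/M)\le C\epsilon^2d .$$
By (10), $\mathbb P(\max_\ell|\beta_\ell|\le t)\le\exp(-M(s_1/t)^p/8)$ for $t\ge b/\sqrt d$. Integration gives
$$\mathbb E[\varsigma^{-2};\text{no abort}]\le C\sigma^{-2}M^{2-2/p}.$$

Each $\bar\theta_j$, set to zero before its stage, is a martingale. Given the past, $A$ and $\varsigma$, the increment of the current one has second moment
$$\operatorname{tr}\big(\Sigma A^\top(A\Sigma A^\top+\varsigma^2I)^{-1}A\Sigma\big)\le\frac{\|A\|_F^2}{m^2\varsigma^2}.$$
Summing over the batches, the final values satisfy
$$\mathbb E\sum_j\|\bar\theta_j\|^2\le\frac{CTM^{2-2/p}}{dr^2}.$$
Completing all stages makes the sum at least $J/576$, and this happens with probability at least $0.4$. Hence $T\gtrsim Jdr^2M^{-2(p-1)/p}$. Together with $T\ge J$, this proves the theorem. ∎
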